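# THE SILHOUETTE IN HIGH DIMENSIONS: A PHASE TRANSITION FOR ML-DENSITY ESTIMATION UNDER ORDER RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ML-estimator of a coordinatewise decreasing density on $(0,1)^d$ when the dimension grows with the sample size $n$. Its behavior is governed by $\sigma_d=(2\pi d/e)^{1/2}n^{-1/d}$. For every uniformly integrable sequence of decreasing densities, the estimator is $L_1$-consistent if and only if $\sigma_d\to0$, and it is asymptotically nonrandom whenever $\sigma_d$ is bounded. For the uniform density and $\sigma_d\to\sigma\in(0,\infty)$, it is asymptotically a Gaussian likelihood ratio, and the empirical concentration function converges to $\Phi(\Phi^{-1}(l)+\sigma)$. For local product alternatives the limit is given by a concave majorant solving $W''=-\mu/(W-S)$. Isotonic least squares, with uniform random design, bounded monotone signal and i.i.d. errors of finite variance, has the same threshold. At the threshold, for signals of low influence, it clips each response between two explicit expectiles. The density results rest on a dimension-free comparison of the empirical excess mass with a deterministic functional, valid for arbitrary orders on a probability space.

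*AMS subject classifications.* Primary 62G07; secondary 62G20, 62G08.

*Key words and phrases.* Concentration function, excess mass, Grenander estimator, high dimension, isotonic regression, phase transition.

## 1. Introduction

Polonik (1998) proved that the ML-density estimator (MLE) under an order restriction is the silhouette. It is obtained by stacking the sets that maximize the empirical excess mass, and its values are the slopes of the least concave majorant of an empirical concentration function. The dimension plays no role in this representation. We use it here to find out how many observations the MLE needs when the dimension is large, and what it estimates when it has too few.

Consider coordinatewise decreasing densities on $(0,1)^d$, let $d\to\infty$ and $n=n_d$, and put

$$\sigma_d=\Big(\frac{2\pi d}{e}\Big)^{1/2}n^{-1/d},\qquad Z(x)=-\frac1{\sqrt d}\sum_{j=1}^d\Phi^{-1}(x_j), \tag{1.1}$$

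where $\Phi$ is the standard normal distribution function. The simplest case of our results is the following. If the observations are uniform and $\sigma_d\to\sigma\in(0,\infty)$, then the MLE $\hat f_n$ satisfies

$$\mathbb E\,\big\|\hat f_n-\exp(\sigma Z-\sigma^2/2)\big\|_1\to0. \tag{1.2}$$

The estimator thus overfits by producing a smooth, nonrandom trend along the diagonal. Its total variation error tends to $2\Phi(\sigma/2)-1$. The trend disappears only when $n^{1/d}/\sqrt d\to\infty$, and the same threshold applies to every uniformly integrable sequence of decreasing densities.

Earlier work on these estimators mostly concerns rates in a fixed dimension. Polonik (1995) gave rates for the silhouette. Biau and Devroye (2003) found the minimax $L_1$-rate $n^{-1/(d+2)}$ for bounded decreasing densities, and Gao and Wellner (2007) bounded the error of the MLE. For isotonic least squares, Han, Wang, Chatterjee and Samworth (2019) obtained squared risk $n^{-1/d}$ for bounded signals and $n^{-2/d}$ for constant ones, up to logarithms. Under random design their constants and logarithmic powers depend on $d$. Such bounds do not locate the transition, at which $n^{-1/d}$ is only of order $d^{-1/2}$.

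In growing dimension, monotone functions and distributions have been estimated by other methods [Bshouty and Tamon (1996), Rubinfeld and Vasilyan (2020), Biau (2026)]. Exact high-dimensional limits of an MLE are known in parametric models [e.g., Sur and Candès (2019)]. The closest precursor of (1.1) known to us is due to Brightwell (1992). He placed the width of a random $d$-dimensional order, for fixed $d$, between multiples of $\sqrt d\,n^{1-1/d}$ and $d\,n^{1-1/d}$. We are not aware of an earlier limit theorem for the order restricted MLE in growing dimension.

Section 2 treats arbitrary orders. Section 3 contains the main theorems, and Section 4 gives examples. Section 5 deals with regression. Section 6 contains a summary and remarks, and the proofs are collected in Section 7.

## 2. The silhouette and hulls of lower sets

Let $(\mathscr X,\mathscr A,\nu)$ be a probability space with a quasi-order $\preceq$ whose graph is measurable. Write ${\downarrow}x=\{y:y\preceq x\}$, and assume that $\nu({\downarrow}x)>0$ for almost all $x$. Let $\mathscr C$ be the class of measurable lower sets, that is, sets $C$ with ${\downarrow}x\subset C$ for all $x\in C$.

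The observations $X_1,\dots,X_n$ are i.i.d. from a distribution $F$ with $\nu$-density $f$, and $F_n$ is their empirical measure. The empirical excess mass and concentration function are

$$E_n(\lambda)=\max_{C\in\mathscr C}\{F_n(C)-\lambda\nu(C)\},\qquad \tilde F_n(l)=\max\{F_n(C):C\in\mathscr C,\ \nu(C)\le l\}.$$

Both maxima are attained among the finitely many unions of sets ${\downarrow}X_i$, so they are measurable.

By Lemma 2.2 and Theorems 2.3 and 5.5 of Polonik (1998), the maximizers $\Gamma_n(\lambda)$ in the definition of $E_n(\lambda)$ can be chosen nested, and

$$\hat f_n=\int_0^\infty \mathbf 1_{\Gamma_n(\lambda)}\,d\lambda$$

is almost surely a density that maximizes the likelihood among decreasing densities. We need two standard consequences:

$$E_n(\lambda)=\int(\hat f_n-\lambda)_+\,d\nu,\qquad F_n(C)\le\int_C\hat f_n\,d\nu\quad\text{for all }C\in\mathscr C. \tag{2.1}$$

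The first holds because $E_n$ has slope $-\nu(\Gamma_n(\lambda))$ almost everywhere and vanishes for large $\lambda$. For the second, integration over $\lambda$ shows that $\hat f_n$ maximizes $\int g\,dF_n-\frac12\int g^2d\nu$ over bounded decreasing $g\ge0$. Now take $g=\hat f_n+\varepsilon\mathbf 1_C$ and let $\varepsilon\downarrow0$.

**Definition 2.1.** For $C\in\mathscr C$ and $t\ge0$, the *$t$-hull* of $C$ and the *hull excess mass* are

$$C^t=\{x:\nu({\downarrow}x\setminus C)\le t\},\qquad e_t(\lambda)=\sup_{C\in\mathscr C}\{F(C^t)-\lambda\nu(C)\}.$$

The hull contains $C$. It consists of the points that can be added to $C$ at a cost of at most $t$ in volume. The next theorem shows that, up to constant factors in $t$, adding such points is the only way in which lower sets overfit.

**Theorem 2.2.** *For all $n\ge1$, $\lambda\ge0$, $t\ge0$ and $R\ge3$,*

$$e_t(\lambda)-\lambda nt\ \le\ \mathbb E E_n(\lambda)\ \le\ e_{R/n}(\lambda)+2\sqrt{\frac{\log R}{R}}+\frac1{\sqrt n}.$$

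The following lemma passes from the excess mass to the estimator itself.

**Lemma 2.3.** *Let $M>0$, $t\ge0$ and $G\in\mathscr A$. Let $C_\lambda\in\mathscr C$ and $A_\lambda\in\mathscr A$, $0<\lambda<M$, be nonrandom, jointly measurable families such that $\nu(G\cap{\downarrow}x\setminus C_\lambda)\le t$ for all $x\in A_\lambda$. Then*

$$\frac14\,\mathbb E\Big\|\hat f_n\wedge M-\int_0^M\mathbf 1_{C_\lambda}d\lambda\Big\|_2^2\le\int_0^M\{\mathbb EE_n(\lambda)-F(A_\lambda)+\lambda\nu(C_\lambda)\}\,d\lambda+2M^2\{nt+\nu(G^c)\}.$$

A sequence of densities $f_d$ is *uniformly integrable* if $\limsup_d\int(f_d-M)_+d\nu\to0$ as $M\to\infty$. Uniformly bounded sequences have this property. *Consistency* means $\mathbb E\|\hat f_n-f_d\|_1\to0$.

**Corollary 2.4.** *Consider any sequence of ordered probability spaces as above, with sample sizes $n\to\infty$. The following are equivalent:*

(i) *the MLE is consistent at the densities $f\equiv1$;*

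(ii) *the MLE is consistent at every uniformly integrable sequence of decreasing densities;*

(iii) *$\sup_{C\in\mathscr C}\nu(C^{R/n}\setminus C)\to0$ for every $R>0$.*

## 3. The MLE in high dimensions

From now on $\mathscr X=(0,1)^d$ carries the coordinatewise order and Lebesgue measure $\nu$. Limits are taken as $d\to\infty$, and the index $d$ is often suppressed.

**Theorem 3.1.** *Let $f_d$ be any uniformly integrable sequence of decreasing densities. The MLE is consistent if and only if $\sigma_d\to0$. If $\sigma_d\to\infty$, then $\frac12\mathbb E\|\hat f_n-f_d\|_1\to1$.*

Between these two extremes the whole error is bias. The MLE is then close to the silhouette built from the hull excess mass.

**Theorem 3.2.** *Let $\sigma_d$ be bounded, and let $f_d$ be uniformly integrable densities, not necessarily decreasing. Then $\mathbb EE_n(\lambda)-e_{1/n}(\lambda)\to0$ for each $\lambda$, and*

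$$\mathbb E\|\hat f_n-\mathbb E\hat f_n\|_1\to0 .$$

*Moreover, fix $M$ and let $C_\lambda\in\mathscr C$ be nonrandom, jointly measurable families with*

$$\sup_{0<\lambda<M}\{e_{1/n}(\lambda)-F(C_\lambda^{1/n})+\lambda\nu(C_\lambda)\}\to0 .$$

*Then $\mathbb E\|\hat f_n\wedge M-\int_0^M\mathbf 1_{C_\lambda}d\lambda\|_1\to0$.*

We now solve this deterministic problem for a family of densities that allows a few strong effects together with many weak ones.

The weak effects are described by local product alternatives. Let $L_2^0$ be the space of mean zero functions in $L_2(0,1)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For $h\in L_2^0$ put

$$T_h(x)=\frac1{\sqrt d}\sum_{j=1}^dh(x_j),\qquad \pi_h(x)=\prod_{j=1}^d\frac{\big(1+h(x_j)/(2\sqrt d)\big)^2}{1+\|h\|^2/(4d)} .$$

Thus $\pi_h$ is a product density whose marginals are approximately $1+h/\sqrt d$.

The strong effects are described as follows. A sequence of functions $\psi_d$ has *low influence* if the $\psi_d$ are decreasing and uniformly bounded, and $\int\psi_dZ\,d\nu\to0$. By the Cauchy–Schwarz inequality, the last condition holds whenever $\psi_d$ depends on only $o(d)$ coordinates.

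Let $H_0^1$ be the space of absolutely continuous $z$ on $[0,1]$ with $z(0)=z(1)=0$ and $z'\in L_2$. For $\sigma>0$ put

$$\gamma=\frac{\sigma}{\sqrt{2\pi e}},\qquad \mathscr Z_\sigma=\Big\{z\in H_0^1: z\ge0,\ \int_0^1\log z\ge\log\gamma\Big\}.$$

Finally, let $I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function.

**Lemma 3.3.** *Let $s\in L_2^0$ be decreasing. There is a unique $z\in\mathscr Z_\sigma$ minimizing $\|s+z'\|$. It is positive on $(0,1)$ and satisfies $\int\log z=\log\gamma$. Put $w=s+z'$ and $\mu=\langle w,z'\rangle$. Then $\mu>0$, and $w$ has a continuously differentiable version with*

$$w'=-\mu/z\quad\text{on }(0,1). \tag{3.1}$$

*Furthermore $\|z'\|\ge\sigma$. If $s=-a\Phi^{-1}$ with $a\ge0$, then $z=\sigma I$.*

The lemma has a graphical meaning. Let $S$ and $W$ be the primitives of $s$ and $w$ that vanish at $0$. Then $W$ is a concave majorant of $S$ with the same endpoints, and

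$$W''=-\frac{\mu}{W-S}.$$

Unlike the least concave majorant in Grenander's construction, $W$ stays away from $S$. The geometric mean of the gap is $\gamma$.

**Theorem 3.4.** *Let $\sigma_d\to\sigma\in(0,\infty)$. Suppose that the densities $f_d$ satisfy $\|f_d-\psi_d\pi_s\|_1\to0$, where $s\in L_2^0$ is decreasing and $\psi_d\ge0$ has low influence. With $z$ and $w$ as in Lemma 3.3,*

$$\mathbb E\|\hat f_n-\psi_d\pi_w\|_1\to0,\qquad \tfrac12\mathbb E\|\hat f_n-f_d\|_1\to2\Phi(\|z'\|/2)-1 .$$

*If $\psi_d\equiv1$, then in addition*

$$\sup_{0\le l\le1}\big|\tilde F_n(l)-\Phi(\Phi^{-1}(l)+\|w\|)\big|\to0\quad\text{in probability.}$$

## 4. Examples

Throughout this section $\sigma_d\to\sigma\in(0,\infty)$.

*The uniform density.* Here $s=0$, $w=-\sigma\Phi^{-1}$ and $T_w=\sigma Z$, which gives (1.2). A limiting total variation error of $0.1$ requires $n^{2/d}/d$ to tend to about $36.6$. The limit of $\tilde F_n$, together with the reflection $x\mapsto1-x$, also gives

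$$\sup_{C\in\mathscr C}|F_n(C)-\nu(C)|\to2\Phi(\sigma/2)-1\quad\text{in probability.}$$

*Irrelevant variables.* Let $f_d$ be decreasing, uniformly bounded and dependent on $o(d)$ coordinates. Then $\hat f_n$ is asymptotically $f_d\exp(\sigma Z-\sigma^2/2)$. The limiting error is the same for all such densities.

*Gaussian location.* Suppose that the coordinates of an observation, transformed by $\Phi^{-1}$, are independent $N(-a/\sqrt d,1)$ with $a\ge0$. Then $s=-a\Phi^{-1}$ and $w=-(a+\sigma)\Phi^{-1}$. The MLE approaches the correct parametric family, with $a$ replaced by $a+\sigma$.

*Arbitrary product densities.* By (2.1), $\frac12\|\hat f_n-f\|_1\ge\sup_C\{F_n(C)-F(C)\}$. Under the coordinatewise probability transform, preimages of lower sets are lower sets. The first example therefore yields

$$\liminf\tfrac12\mathbb E\|\hat f_n-f_d\|_1\ge2\Phi(\sigma/2)-1$$

for every sequence of product densities, uniformly integrable or not.

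## 5. Isotonic regression

Polonik (1998, Section 7) suggested carrying the level set approach over to regression. Let

$$Y_i=\theta_d(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $X_i$ are i.i.d. uniform on $(0,1)^d$ and the $\theta_d$ are decreasing and uniformly bounded. The errors are i.i.d. and independent of the design. Their law is fixed, with mean zero and finite positive variance.

The least squares fit $(\hat\theta_i)$ minimizes $\sum(Y_i-\hat\theta_i)^2$ subject to $\hat\theta_i\ge\hat\theta_j$ whenever $X_i\preceq X_j$. Write $\hat\theta_i\approx\theta_i^*$ if $n^{-1}\sum\mathbb E(\hat\theta_i-\theta_i^*)^2\to0$.

For real $u$, let $m(u)$ be the unique solution of

$$e^u\,\mathbb E(\varepsilon-m)_+=\mathbb E(m-\varepsilon)_+ .$$

This is the expectile of the error law with log-odds $u$ [Newey and Powell (1987)]. The function $m$ is continuous and strictly increasing, and $m(0)=0$.

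**Theorem 5.1.** *Under these assumptions:*

(i) *$\hat\theta_i\approx\theta_d(X_i)$ if and only if $\sigma_d\to0$.*

(ii) *If $\sigma_d\to\infty$, then $\hat\theta_i\approx Y_i$.*

(iii) *If $\sigma_d\to\sigma\in(0,\infty)$ and $\theta_d$ has low influence, then*

$$\hat\theta_i\approx\theta_d(X_i)+\operatorname{median}\big\{m(\sigma Z(X_i)-\sigma^2/2),\ \varepsilon_i,\ m(\sigma Z(X_i)+\sigma^2/2)\big\}.$$

In case (iii) the risk converges to the second moment of the displayed median, in which $Z(X_i)$ is standard normal and independent of $\varepsilon_i$. Responses lying between the two expectiles are asymptotically interpolated, and the others are clipped.

## 6. Summary and final remarks

**Summary.** Under any order on a probability space, the expected excess mass is controlled by hulls of lower sets at scale $1/n$. On the cube, for uniformly integrable densities, this leads to a transition at $n^{1/d}\asymp\sqrt d$. Within the transition the MLE is asymptotically nonrandom, and Theorem 3.4 computes it for a family of densities.

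**Final remarks.** (a) The threshold is a property of the estimator, and the model itself needs far fewer observations. For decreasing densities bounded by $B$, a series estimator is consistent once $\log n/(\sqrt d\log d)\to\infty$. This is essentially the argument of Bshouty and Tamon (1996), which runs as follows.

Average $f$ over a grid of mesh $d^{-2}$ to get $\bar f$, with $\|f-\bar f\|_2^2\le B^2/d$. A decreasing $h:(0,1)\to[0,B]$ has variance at most $B\int h(u)(1-2u)\,du$. Hence the expected conditional variances of $\bar f$ in the $d$ coordinates sum to at most $B^2\sqrt d$. The terms of order above $k$ in the Hoeffding decomposition of $\bar f$ then have total squared norm at most $B^2\sqrt d/k$. The remaining terms lie in a known space of dimension at most $d^{3k}$. The projection estimator on that space has squared $L_2$-risk at most $B^2/d+B^2\sqrt d/k+Bd^{3k}/n$. Now take $k=\lfloor\log n/(6\log d)\rfloor$.

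The MLE, in contrast, requires $\log n$ to exceed $\frac12d\log d$.

(b) Our limits have additive errors $o(1)$. They do not give relative asymptotics for the risk when $\sigma_d\to0$.

(c) Uniform integrability excludes a fixed nonuniform marginal in each of $d$ independent coordinates. For that case we have proved only the lower bound in Section 4.

## 7. Proofs

**Proof of Theorem 2.2.** Given $C$, let $C'$ be the union of $C$ and all sets ${\downarrow}X_i$ with $X_i\in C^t$. Then $F_n(C')\ge F_n(C^t)$ and $\nu(C')\le\nu(C)+nt$. This proves the lower bound.

For the upper bound we enclose a maximizer in one of few sets, in the spirit of the container method of Kleitman and Winston (1982). Let $\hat C$ be a measurably chosen maximizer for $E_n(\lambda)$. Draw $U_1,\dots,U_N$ from $\nu$, independently of each other and of the sample. For $J\subset\{1,\dots,N\}$ put

$$D_J=\{x:U_j\notin{\downarrow}x\text{ for all }j\in J\},\qquad \hat J=\{j:U_j\notin\hat C\}.$$

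Since $\hat C$ is a lower set, $\hat C\subset D_{\hat J}$. Conditioning on the $U_j$ and using Hoeffding's lemma for $2^N$ sets, we get

$$\mathbb E\max_J(F_n-F)(D_J)\le\sqrt{N/n}.$$

Conditionally on the sample, a point $x\notin\hat C^{R/n}$ belongs to $D_{\hat J}$ with probability $(1-\nu({\downarrow}x\setminus\hat C))^N\le e^{-NR/n}$. Therefore

$$\mathbb EF_n(\hat C)\le\mathbb EF(\hat C^{R/n})+e^{-NR/n}+\sqrt{N/n}.$$

Subtract $\lambda\mathbb E\nu(\hat C)$ and take $N=\lceil n\log R/(2R)\rceil$. □

**Proof of Lemma 2.3.** Put

$$\Delta(\lambda,C)=\int_{C\triangle\{\hat f_n>\lambda\}}|\hat f_n\wedge M-\lambda|\,d\nu .$$

By (2.1), for every $C\in\mathscr C$,

$$\Delta(\lambda,C)\le E_n(\lambda)-\int_C(\hat f_n-\lambda)\,d\nu\le E_n(\lambda)-F_n(C)+\lambda\nu(C).$$

Apply this to the union $C'$ of $C_\lambda$ and all ${\downarrow}X_i$ with $X_i\in A_\lambda$. We have $\nu(C'\setminus C_\lambda)\le nt+\nu(G^c)$, and the integrand in $\Delta$ is at most $M$. Hence

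$$\Delta(\lambda,C_\lambda)\le E_n(\lambda)-F_n(A_\lambda)+\lambda\nu(C_\lambda)+2M\{nt+\nu(G^c)\}.$$

Let $g=\int_0^M\mathbf 1_{C_\lambda}d\lambda$. For fixed $x$, the set of $\lambda\in(0,M)$ with $x\in C_\lambda\triangle\{\hat f_n>\lambda\}$ has measure $\ell\ge|g(x)-\hat f_n(x)\wedge M|$. The integral of $|\hat f_n(x)\wedge M-\lambda|$ over this set is at least $\ell^2/4$. Integrating and taking expectations finishes the proof. □

**Proof of Corollary 2.4.** Clearly (ii) implies (i).

Assume (iii). By uniform integrability, $\sup_CF(C^{R/n}\setminus C)\to0$. Theorem 2.2, with $R$ arbitrarily large, gives $\mathbb EE_n(\lambda)\le\int(f-\lambda)_+d\nu+o(1)$ uniformly in $\lambda$. Lemma 2.3 with $A_\lambda=C_\lambda=\{f>\lambda\}$, $t=0$ and $G=\mathscr X$ yields $\mathbb E\|\hat f_n\wedge M-f\wedge M\|_1\to0$. The parts above $M$ are small for large $M$, because $\int(\hat f_n-M)_+d\nu=E_n(M)$. This proves (ii).

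Assume (i), take $F=\nu$, and put $\delta_k=\mathbb EE_k(1)$. By (2.1), $\delta_n\to0$. Jensen's inequality gives $k\delta_k\le n\delta_n$ for $k\le n$. Fix $\eta\in(0,1)$ and apply the lower bound of Theorem 2.2 with sample size $k=\lceil\eta n\rceil$. This gives

$$\sup_C\nu(C^{R/n}\setminus C)\le\delta_n/\eta+R(\eta+1/n),$$

and (iii) follows. □

**Proof of Lemma 3.3.** We have

$$I'=-\Phi^{-1},\qquad I''=-1/I,\qquad\|I'\|=1,\qquad\int\log I=-\tfrac12\log(2\pi e).$$

So $\sigma I\in\mathscr Z_\sigma$. The set $\mathscr Z_\sigma$ is convex, and it is closed in $H_0^1$ by Fatou's lemma. The projection theorem gives a unique minimizer $z$, and

$$\langle w,\tilde z'\rangle\ge\langle w,z'\rangle=\mu\quad\text{for all }\tilde z\in\mathscr Z_\sigma. \tag{7.1}$$

Every nonnegative element of $H_0^1$ is a limit of nonnegative smooth functions with compact support in $(0,1)$. As $s$ is decreasing, it follows that $\langle s,z'\rangle\ge0$. Thus $\mu\ge\|z'\|^2>0$. If $\int\log z>\log\gamma$, then $\tilde z=(1-\varepsilon)z$ contradicts (7.1) for small $\varepsilon$.

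Let $\phi\ge0$ be smooth with compact support, and put $j(\varepsilon)=\int\log(1+\varepsilon\phi/z)<\infty$. Insert $\tilde z=e^{-j(\varepsilon)}(z+\varepsilon\phi)$ in (7.1) to obtain $\varepsilon\langle w,\phi'\rangle\ge\mu j(\varepsilon)$. By monotone convergence,

$$\langle w,\phi'\rangle\ge\mu\int\phi/z .$$

Hence $1/z$ is locally integrable, and $w$ has a decreasing version. In particular $z'=w-s$ is locally bounded. At an interior zero of the locally Lipschitz function $z$, the function $1/z$ would fail to be integrable. So $z>0$ on $(0,1)$. The same variation is now admissible for $\phi$ of either sign, which proves (3.1).

Finally, let $\tilde z\in\mathscr Z_\sigma$. Smooth approximation, Fatou's lemma and Jensen's inequality give

$$\langle I',\tilde z'\rangle\ge\int\tilde z/I\ge\exp\int\log(\tilde z/I)\ge\sigma .$$

Thus $\|aI'+\tilde z'\|\ge a+\sigma$ for all $a\ge0$, with equality at $\tilde z=\sigma I$. This proves the last two assertions. □

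We shall use the following standard consequences of local asymptotic normality [van der Vaart (1998), Chapters 6 and 7]. Under $\nu$, finitely many $T_h$ converge jointly in law to centered normal variables $N_h$, with covariances given by the inner product. The difference $\pi_h-\exp(T_h-\|h\|^2/2)$ tends to zero in measure, and the $\pi_h$ are uniformly integrable. Consequently

$$\tfrac12\|\pi_h-\pi_{\tilde h}\|_1\to2\Phi(\|h-\tilde h\|/2)-1\le\tfrac12\|h-\tilde h\|. \tag{7.2}$$

The next two lemmas bound hulls from outside and from inside, and their constants match. The first uses an information density estimate of the kind familiar from channel resolvability [Han and Verdú (1993)].

A *downward kernel* $K$ is a transition density $k(x,y)$ that vanishes unless $y\preceq x$. We write $(gK)(y)=\int g(x)k(x,y)\,dx$.

**Lemma 7.1.** *Let $\sigma>0$, $\limsup\sigma_d\le\sigma$, $s\in L_2^0$, $z\in\mathscr Z_\sigma$ and $\eta>0$. There are $c>0$ and, for large $d$, downward kernels with*

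$$\limsup\|\pi_sK-\pi_{s+z'}\|_1\le\eta,\qquad\iint k\,\mathbf 1\{k>ne^{-cd}\}\,dx\,dy\to0 .$$

*For these kernels, any uniformly integrable densities $f_d$ and any $R>0$,*

$$\sup_{C\in\mathscr C}\Big\{F(C^{R/n})-\int_CfK\,d\nu\Big\}\le o(1). \tag{7.3}$$

**Proof.** Choose $\tilde s\in C^1[0,1]\cap L_2^0$ with $\|\tilde s-s\|\le\eta/4$. Choose a smooth $\tilde z$ on $[0,1]$ that vanishes at the endpoints, is positive inside, and satisfies

$$\|\tilde z'-z'\|\le\eta/4,\qquad\int\log\tilde z>\log\gamma .$$

To find it, fix a small $\varepsilon>0$ and add $\varepsilon u(1-u)$ to nonnegative smooth approximations of $z$. By dominated convergence, the integrals of the logarithms tend to $\int\log(z(u)+\varepsilon u(1-u))\,du>\log\gamma$.

The standard exponential density has mean $1$ and entropy $1$. By truncating and rescaling it, we obtain a density $\rho$ with compact support in $[0,\infty)$ and mean $1$, whose entropy $H(\rho)$ satisfies

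$$H(\rho)+\int\log\tilde z>1+\log\gamma .$$

Let $K$ send $x$ to the point $X'$ with coordinates

$$X_j'=x_j-d^{-1/2}V_j\tilde z(x_j),$$

where the $V_j$ are i.i.d. with density $\rho$.

For large $d$ and fixed $V_j$, this is an increasing diffeomorphism of $[0,1]$. It maps the density $1+\tilde s/\sqrt d$ to $1+(\tilde s+V_j\tilde z')/\sqrt d+O(1/d)$, with a uniform remainder. Averaging over $V_j$ gives $1+(\tilde s+\tilde z')/\sqrt d+O(1/d)$. Uniform errors $O(1/d)$ in such marginals contribute $O(1/d)$ to the squared Hellinger distance of the products. Hence $\|\pi_{\tilde s}K-\pi_{\tilde s+\tilde z'}\|_1\to0$. Since $K$ contracts $L_1$, the first assertion follows from (7.2).

If $X$ is uniform, then $k(X,X')=\prod_j\sqrt d\,\rho(V_j)/\tilde z(X_j)$. By the law of large numbers,

$$\frac1d\log k(X,X')-\frac12\log d\to-H(\rho)-\int\log\tilde z<-\log(e\gamma)$$

in probability. The assumption on $\sigma_d$ says that $\liminf n^{1/d}/\sqrt d\ge1/(e\gamma)$. This proves the second assertion.

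Now let $X\sim F$. By uniform integrability we still have $\mathbb P(k(X,X')>ne^{-cd})\to0$. Moreover,

$$\mathbb P\big(X\in C^{R/n},\ X'\notin C,\ k(X,X')\le ne^{-cd}\big)\le ne^{-cd}\cdot R/n .$$

These two facts give (7.3). □

**Lemma 7.2.** *Let $\liminf\sigma_d\ge\sigma>0$. Let $z$ be positive, bounded and continuous on $(0,1)$ with $\int\log z=\log\gamma$. Let $w\in L_2^0$ satisfy $w'=-\mu/z$, and let $0<\mu'<\mu$. There are $c>0$ and sets $G_d$ with $\nu(G_d)\to1$ such that, for large $d$ and all $x$,*

$$\nu\{y\in G_d\cap{\downarrow}x:\ T_w(y)-T_w(x)\le\mu'\}\le e^{-cd}/n .$$

*In particular, this holds with $Z$ in place of $T_w$ and any $\sigma'\in(0,\liminf\sigma_d)$ in place of $\mu'$.*

**Proof.** Choose $\gamma'>\gamma$ with $\gamma'\mu'<\gamma\mu$, and put $G_d=\{y:\prod_jz(y_j)\le\gamma'^d\}$. By the law of large numbers, $\nu(G_d)\to1$.

Substitute $u_j=(w(y_j)-w(x_j))/\mu$, so that $dy=\prod_jz(y_j)\,du$. The set in question is mapped into the simplex $\{u\ge0:\sum_ju_j\le\sqrt d\,\mu'/\mu\}$. Its measure is therefore at most

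$$\frac{(\gamma'\sqrt d\,\mu'/\mu)^d}{d!}\le\Big(\frac{e\gamma'\mu'}{\mu\sqrt d}\Big)^d .$$

Since $n^{1/d}\le(1+o(1))\sqrt d/(e\gamma)$, the bound follows. For the last assertion, take $\sigma$ between $\sigma'$ and $\liminf\sigma_d$, with $z=\sigma I$, $w=-\Phi^{-1}$ and $\mu=\sigma$. □

**Proof of Theorem 3.1.** Suppose that $\sigma_d\to0$. Apply Lemma 7.1 with $f\equiv1$, $s=0$ and $z=\sigma I$, where $\sigma$ and $\eta$ are arbitrarily small. By (7.2) and (7.3), condition (iii) of Corollary 2.4 holds. Hence the MLE is consistent.

Conversely, suppose that $\liminf\sigma_d>\sigma'>0$ along a subsequence. For real $u$, let $C$ be the union of $\{Z>u\}$ and all ${\downarrow}X_i$ with $Z(X_i)>u-\sigma'$. Lemma 7.2 gives

$$\nu(C\setminus\{Z>u\})\le\nu(G_d^c)+e^{-cd}.$$

By (2.1) and uniform integrability,

$$\tfrac12\mathbb E\|\hat f_n-f\|_1\ge\sup_uF(u-\sigma'<Z\le u)-o(1).$$

Under $\nu$ the variable $Z$ is standard normal, so under $F$ it is tight. The supremum is therefore bounded away from zero. If $\sigma_d\to\infty$, then $\sigma'$ may be taken so large that the supremum is arbitrarily close to $1$. □

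For Theorem 3.2 we must show that the constant $R$ in Theorem 2.2 is immaterial in high dimension.

**Lemma 7.3.** *Let $\sigma_d$ be bounded, $R\ge1$ and $\eta>0$. There are $c>0$ and sets $Q_d$ with $\nu(Q_d)\to1$ such that the following holds for large $d$. Every $C\in\mathscr C$ is contained in some $C'\in\mathscr C$ with $\nu(C'\setminus C)\le\eta$ and*

$$\nu({\downarrow}x\setminus C')\le e^{-cd}/n\quad\text{for all }x\in C^{R/n}\cap Q_d .$$

**Proof.** Apply $\Phi^{-1}$ to each coordinate, so that $\nu$ becomes the standard Gaussian measure on $\mathbb R^d$. Put

$$Q_d=\Big\{x:\max_j|x_j|\le\log d,\ \Big|\sum_jx_j\Big|\le d^{3/4},\ \Big|\sum_jx_j^2-d\Big|\le d^{3/4}\Big\},$$

$$J=\Big\{x:\min_jx_j<-\log d\ \text{ or }\ \sum_jx_j<-d^{3/4}\Big\}.$$

Then $\nu(Q_d)\to1$, and $J$ is a lower set with $\nu(J)\to0$. With $h=\eta/\sqrt d$, let

$$C'=(C\cup J)+(h,\dots,h).$$

A translation of length $\eta$ changes Gaussian measure by at most $\eta/\sqrt{2\pi}$. So $\nu(C'\setminus C)\le\eta$ for large $d$.

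Fix $x\in C^{R/n}\cap Q_d$. Put $D={\downarrow}x\setminus(C\cup J)$ and $D'={\downarrow}x\setminus C'\subset D$. Every $y\in D$ has $\max_j|y_j|\le\log d$ and $\sum_j|x_j-y_j|\le2d^{3/4}$. Hence $\sum_jy_j^2=d+o(d)$, and the Gaussian density on $D$ is $(2\pi e)^{-d/2}e^{o(d)}$, uniformly in $x$ and $C$. Since $\nu(D)\le R/n$, the Lebesgue measure of $D$ satisfies $|D|^{1/d}\le b/\sqrt d$ for a constant $b>\eta$.

We may assume that $D'$ is nonempty. Because $C\cup J$ is a lower set, $D'-[0,h]^d\subset D$. The Brunn–Minkowski inequality gives

$$|D'|^{1/d}\le|D|^{1/d}-h\le(1-\eta/b)|D|^{1/d}.$$

Thus $\nu(D')\le e^{o(d)}(1-\eta/b)^dR/n$. □

**Proof of Theorem 3.2.** Fix $R\ge3$ and $\eta>0$, and put $t=e^{-cd}/n$ with $c$ from Lemma 7.3. Since $F(Q_d)\to1$, that lemma gives

$$e_t(\lambda)\le e_{1/n}(\lambda)\le e_{R/n}(\lambda)\le e_t(\lambda)+\lambda\eta+o(1).$$

Apply Theorem 2.2, and then let $\eta\to0$ and $R\to\infty$. This proves $\mathbb EE_n(\lambda)-e_{1/n}(\lambda)\to0$, uniformly for bounded $\lambda$.

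Next apply Lemma 2.3 to the sets $C_\lambda'$ of Lemma 7.3, with $A_\lambda=C_\lambda^{1/n}\cap Q_d$ and $G=\mathscr X$. Its right-hand side is at most $M^2\eta+o(1)$. Replacing $C_\lambda'$ by $C_\lambda$ changes the stacked function by at most $M\eta$ in $L_1$. As $\eta$ is arbitrary, the last assertion of the theorem follows.

Families $C_\lambda$ with the required property exist. The objective is 1-Lipschitz in $\lambda$, so they can be taken piecewise constant. With $g=\int_0^M\mathbf 1_{C_\lambda}d\lambda$ we obtain

$$\mathbb E\|\hat f_n-\mathbb E\hat f_n\|_1\le2\mathbb E\|\hat f_n-g\|_1\le2\mathbb EE_n(M)+o(1)=2e_{1/n}(M)+o(1).$$

Only sets with $\nu(C)\le1/M$ matter in $e_{1/n}(M)$. Choose $\sigma\ge\sup_d\sigma_d$. Lemma 7.1, with $\eta$ arbitrarily small, gives $\nu(C^{1/n})\le\int_C\pi_{\sigma I'}\,d\nu+o(1)$ uniformly in $C$. Both $\pi_{\sigma I'}$ and $f$ are uniformly integrable. Hence $\limsup_de_{1/n}(M)\to0$ as $M\to\infty$. □

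The next lemma is the covariance argument of Newman (1980).

**Lemma 7.4.** *Let $\psi_d$ have low influence and converge in law under $\nu$ to $\Psi$. Then, for $s,w\in L_2^0$, the vector $(\psi_d,T_s,T_w)$ converges in law to $(\Psi,N_s,N_w)$, with $\Psi$ independent of $(N_s,N_w)$.*

**Proof.** Let $h\in L_2^0$ be Lipschitz, and let $\chi_1,\chi_2$ be 1-Lipschitz. There is a constant $c$, depending only on $h$, such that the functions $\psi_d\pm\chi_1(\psi_d)$ and $cZ\pm\chi_2(T_h)$ are all decreasing. Decreasing functions are nonnegatively correlated under a product measure [Harris (1960)]. Adding the resulting inequalities in pairs gives

$$|\operatorname{Cov}(\chi_1(\psi_d),\chi_2(T_h))|\le c\operatorname{Cov}(\psi_d,Z)\to0 .$$

Thus the joint characteristic function of $(\psi_d,T_h)$ factorizes in the limit. This extends to all $h\in L_2^0$ by approximation, and in particular to all linear combinations of $s$ and $w$. □

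**Proof of Theorem 3.4.** Passing to subsequences, we may assume that $\psi=\psi_d$ converges in law to $\Psi$. Lemma 7.4 and $\int f\,d\nu=1$ give $\mathbb E\Psi=1$. Put

$$g=\psi\pi_w,\qquad L_h=\exp(N_h-\|h\|^2/2).$$

*Upper bound.* Take $K$ from Lemma 7.1. Since $K$ is downward and $\psi$ is decreasing, $(\psi\pi_s)K\le\psi\cdot(\pi_sK)$. The function $\psi$ is bounded and $\eta$ is arbitrary, so (7.3) gives

$$\sup_C\Big\{F(C^{R/n})-\int_Cg\,d\nu\Big\}\le o(1)$$

for every $R$. Theorem 2.2 yields

$$\limsup\mathbb EE_n(\lambda)\le\lim\int(g-\lambda)_+d\nu=\mathbb E(\Psi L_w-\lambda)_+. \tag{7.4}$$

*Lower bound.* The function $\bar g=\psi\exp(T_w-\|w\|^2/2)$ is decreasing. For $0<\mu'<\mu$ and $\lambda>0$, put

$$C_\lambda=\{\bar g>\lambda\},\qquad A_\lambda=\{e^{\mu'}\bar g>\lambda\}.$$

If $x\in A_\lambda$ and $y\in{\downarrow}x\setminus C_\lambda$, then $\psi(y)\ge\psi(x)>0$, and therefore $T_w(y)-T_w(x)<\mu'$. By Lemma 7.2, Lemma 2.3 applies with $nt+\nu(G^c)\to0$.

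Since $w\ne0$, the variable $\Psi L_w$ has no atoms in $(0,\infty)$. Hence $\nu(C_\lambda)\to\mathbb P(\Psi L_w>\lambda)$ and

$$F(A_\lambda)\to\mathbb E\big[\Psi L_s\mathbf 1\{e^{\mu'}\Psi L_w>\lambda\}\big].$$

Under the weight $L_s$, the variable $N_w+\mu$ is normal with variance $\|w\|^2$ and mean

$$\langle s,w\rangle+\langle z',w\rangle=\|w\|^2 .$$

This is the law of $N_w$ under the weight $L_w$. Therefore, as $\mu'\uparrow\mu$, the limit of $F(A_\lambda)-\lambda\nu(C_\lambda)$ tends to $\mathbb E(\Psi L_w-\lambda)_+$.

*Conclusion.* Combine this with (7.4), Lemma 2.3 and bounded convergence in $\lambda$. We get $\mathbb E\|\hat f_n\wedge M-\bar g\wedge M\|_1\to0$ for every $M$. Here $\bar g$ may be replaced by $g$, since their difference tends to zero in measure. By (7.4) at $\lambda=M$, the parts of $\hat f_n$ and $g$ above $M$ are small for large $M$. Hence $\mathbb E\|\hat f_n-g\|_1\to0$. Furthermore,

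$$\tfrac12\|g-f\|_1\to\tfrac12\mathbb E\Psi\cdot\mathbb E|L_w-L_s|=2\Phi(\|z'\|/2)-1 .$$

Now let $\psi\equiv1$ and fix $l\in(0,1)$. By (2.1), the convergence just proved and the Neyman–Pearson lemma,

$$\tilde F_n(l)\le\Phi(\Phi^{-1}(l)+\|w\|)+o_P(1).$$

For the reverse inequality, choose $u$ with $\Phi(-u/\|w\|)<l$. Consider the union of $\{T_w>u\}$ and all ${\downarrow}X_i$ with $T_w(X_i)>u-\mu'$. By Lemma 7.2, its volume is at most $l$ for large $d$. Its empirical mass is at least

$$F_n(T_w>u-\mu')=\Phi\Big(\frac{\langle s,w\rangle+\mu'-u}{\|w\|}\Big)+o_P(1).$$

Let $\mu'\uparrow\mu$ and $u\downarrow-\|w\|\Phi^{-1}(l)$. The convergence is uniform in $l$, because $\tilde F_n$ is monotone and the limit is a continuous distribution function on $[0,1]$. □

**Proof of Theorem 5.1.** Write $\theta=\theta_d$ and put

$$S_\lambda(C)=\frac1n\sum_i(Y_i-\lambda)\mathbf 1_C(X_i),\qquad S_\lambda^*=\max_{C\in\mathscr C}S_\lambda(C).$$

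*Step 1: reduction to level sets.* The fit equals the mean response on each of its sets of constancy, and $\sum_i(Y_i-\hat\theta_i)\mathbf 1_C(X_i)\le0$ for all $C\in\mathscr C$ [Robertson, Wright and Dykstra (1988), Section 1.3]. Hence

$$S_\lambda^*-S_\lambda(C)\ge\frac1n\sum_i|\hat\theta_i-\lambda|\,\big|\mathbf 1_C(X_i)-\mathbf 1\{\hat\theta_i>\lambda\}\big|. \tag{7.5}$$

By Jensen's inequality and exchangeability, $\mathbb E\chi(\hat\theta_1)\le\mathbb E\chi(Y_1)$ for convex $\chi$. So $\hat\theta_1^2$ is uniformly integrable.

Let $\theta_i^*$ be the claimed approximation in one of the three parts. It suffices to find, for each $\lambda$ and $\eta>0$, a set $C\in\mathscr C$ that depends symmetrically on the data and satisfies

$$\limsup\mathbb E\{S_\lambda^*-S_\lambda(C)\}\le\eta,\qquad\limsup\mathbb P\big(\mathbf 1_C(X_1)\ne\mathbf 1\{\theta_1^*>\lambda\}\big)\le\eta. \tag{7.6}$$

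Indeed, (7.5) then gives

$$\mathbb E\Big[(|\hat\theta_1-\lambda|\wedge1)\,\big|\mathbf 1\{\theta_1^*>\lambda\}-\mathbf 1\{\hat\theta_1>\lambda\}\big|\Big]\to0 .$$

Integrating over bounded intervals of $\lambda$ and using tightness, we get $\hat\theta_1-\theta_1^*\to0$ in probability. The law of $\theta_1^*-\theta(X_1)$ does not depend on $d$, and by Fatou's lemma it has a finite second moment. So the convergence also holds in $L_2$.

*Step 2: upper bound.* Put

$$p_i=(Y_i-\lambda)_+,\quad r_i=(\lambda-Y_i)_+,\quad a(x)=\mathbb E(p_1\mid X_1=x),\quad b(x)=\mathbb E(r_1\mid X_1=x).$$

The function $a$ is decreasing. The conditional second moments of $p_1$ and $r_1$ are uniformly bounded. Let $\sigma>0$, $\limsup\sigma_d\le\sigma$ and $L=\exp(\sigma Z-\sigma^2/2)$. We claim that

$$\mathbb ES_\lambda^*\le\int(aL-b)_+\,d\nu+o(1). \tag{7.7}$$

Take $K$ from Lemma 7.1 with $s=0$ and $z=\sigma I$. Put $q=1K$, so that $\limsup\|q-L\|_1\le\eta$. Put $\bar k=k\mathbf 1\{k\le ne^{-cd}\}$ and

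$$v_j=\frac{r_j+\eta}{b(X_j)+\eta},\qquad\alpha_i=\frac1{n-1}\sum_{j\ne i}\bar k(X_i,X_j)v_j,\qquad\beta_j=\frac1{n-1}\sum_{i\ne j}p_i\bar k(X_i,X_j).$$

Note that $\mathbb E(v_j\mid X_j)=1$.

Given $(X_i,Y_i)$, the variable $\alpha_i$ has mean $\int\bar k(X_i,y)\,dy$ and variance $O(e^{-cd})$. Hence $\mathbb Ep_i|\alpha_i-1|\to0$.

Given $(X_j,Y_j)$, the variable $\beta_j$ has mean at most $a(X_j)q(X_j)$, because $a$ is decreasing and $K$ is downward. Its variance is $O(e^{-cd})q(X_j)$. Hence $\mathbb Ev_j(\beta_j-a(X_j)q(X_j))_+\to0$.

If $X_i\in C$ and $\bar k(X_i,X_j)>0$, then $X_j\in C$. Therefore

$$\sum_ip_i\alpha_i\mathbf 1_C(X_i)\le\sum_jv_j\beta_j\mathbf 1_C(X_j).$$

Since $r_j\ge v_jb(X_j)-\eta$, it follows that

$$S_\lambda^*\le\frac1n\sum_ip_i|\alpha_i-1|+\frac1n\sum_jv_j(\beta_j-b(X_j))_++\eta .$$

The expectation of the right-hand side is at most $\int(aq-b)_+d\nu+\eta+o(1)$. Letting $\eta\to0$ proves (7.7).

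*Step 3: competitors.* Let $0<\sigma'<\liminf\sigma_d$. Let $C_0\in\mathscr C$ and $A\supset C_0$ be nonrandom, with $Z(y)-Z(x)\le\sigma'$ whenever $x\in A$ and $y\in{\downarrow}x\setminus C_0$. Given marks $\xi_i\in\{0,1\}$, let $C$ be the union of $C_0$ and all ${\downarrow}X_i$ with $X_i\in A$ and $\xi_i=1$.

By Lemma 7.2, the probability that $X_1\in{\downarrow}X_i\setminus C_0$ for some $i\ne1$ with $X_i\in A$ is at most $\nu(G_d^c)+e^{-cd}$. So, with probability tending to one,

$$X_1\in C\iff X_1\in C_0\ \text{ or }\ (X_1\in A\text{ and }\xi_1=1). \tag{7.8}$$

By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to the expectations below.

*Proof of (i).* If $\sigma_d\to0$, use (7.7) with $\sigma$ arbitrarily small. Since $a-b=\theta-\lambda$, the set $C=\{\theta>\lambda\}$ satisfies (7.6).

Otherwise, pass to a subsequence with $\liminf\sigma_d>\sigma'>0$. Use Step 3 with $C_0=\{Z>0\}$, $A=\{Z>-\sigma'\}$ and $\xi_i=\mathbf 1\{\varepsilon_i>0\}$. The residual inequality in Step 1 gives

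$$\mathbb E|\hat\theta_1-\theta(X_1)|\ge\mathbb E\varepsilon_1\mathbf 1_C(X_1)\to(\Phi(\sigma')-\tfrac12)\,\mathbb E\varepsilon_+>0 .$$

*Proof of (ii).* Use Step 3 with $C_0=\{Z>\sigma'/2\}$, $A=\{Z>-\sigma'/2\}$ and $\xi_i=\mathbf 1\{Y_i>\lambda\}$. Then $\mathbf 1_C(X_1)=\mathbf 1\{Y_1>\lambda\}$ except with probability at most $2\Phi(-\sigma'/2)+o(1)$. Since $S_\lambda^*\le n^{-1}\sum_ip_i$, (7.6) holds for large $\sigma'$.

*Proof of (iii).* We may assume that $\theta$ converges in law under $\nu$. For $0\le u\le\sigma$ put

$$A(u)=\{x:\theta(x)+m(\sigma(Z(x)+u)-\sigma^2/2)>\lambda\}.$$

These are lower sets, increasing in $u$. By the definition of $m$, we have $A(0)=\{aL>b\}$. Also, $\theta_1^*>\lambda$ holds exactly when $X_1\in A(0)$, or when $X_1\in A(\sigma)$ and $Y_1>\lambda$.

For $\sigma'<\sigma$, Step 3 applies with $C_0=A(0)$, $A=A(\sigma')$ and $\xi_i=\mathbf 1\{Y_i>\lambda\}$. It gives

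$$\mathbb ES_\lambda(C)=\int_{A(\sigma')}a\,d\nu-\int_{A(0)}b\,d\nu+o(1).$$

By Lemma 7.4, $\theta$ and $Z$ are asymptotically independent. Since $m$ is continuous and strictly increasing, $\lim_d\nu(A(\sigma)\setminus A(\sigma'))\to0$ as $\sigma'\uparrow\sigma$.

The function $a$ is a continuous function of $\theta$. Shifting a standard normal variable $Z$ by $\sigma$ has the same effect as weighting it by $L$. Hence

$$\int_{A(\sigma)}a\,d\nu-\int_{A(0)}aL\,d\nu\to0 .$$

Thus $\mathbb ES_\lambda(C)$ is asymptotically as close to $\int(aL-b)_+d\nu$ as we wish, once $\sigma'$ is close to $\sigma$. Together with (7.7) and (7.8), this proves (7.6). □
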